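# LINEAR CONVERGENCE GOVERNED BY A LOCAL CONDITION NUMBER FOR STRONGLY PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method for variational inequalities in real Hilbert spaces that makes one operator evaluation and one projection per iteration and uses only the direction of the operator. Let the operator be $\eta$-strongly pseudomonotone and $L$-Lipschitz continuous, and let a known number $\kappa\ge1$ bound the ratio of the corresponding local constants near each point. The method reduces a given initial error bound by a factor $\varepsilon$ in $O(\kappa^2\log(2\kappa)\log(2/\varepsilon)+\log(1+L/\eta))$ iterations. If the local modulus is one of strong monotonicity, $\kappa^2\log(2\kappa)$ improves to $\kappa$, which is the optimal order for deterministic methods in infinite dimension. The known order $(L/\eta)\log(2/\varepsilon)$ is also recovered, and some nowhere Lipschitz operators are covered. The absolute constants are large.

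**Keywords.** Linear convergence; Local condition number; Pseudomonotone operator; Variational inequality.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $A:H\to H$ a mapping. The variational inequality $VI(A,C)$ asks for $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

Suppose for the moment that $A$ is $\eta$-strongly pseudomonotone and $L$-Lipschitz continuous. Khanh and Vuong [1] proved linear convergence of the projected gradient method in this setting. Nwokoye, Okeke and Shehu [2, Theorem 3.1] did the same for the relaxed inertial method

$$\begin{cases}y_n=x_n+\delta(x_n-x_{n-1}),\\ x_{n+1}=(1-\gamma)x_n+\gamma P_C(y_n-\lambda Ay_n),\end{cases}\tag{1.2}$$

where $0<\gamma<\frac12$, $0<\lambda<2\eta/L^2$ and $0<\delta<\lambda(2\eta-\lambda L^2)$. With the best parameters, both estimates require on the order of $(L/\eta)^2$ iterations per digit of accuracy.

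Kotsalis, Lan and Li [3, Theorem 2.3] obtained the order $L/\eta$ for

$$x_{n+1}=P_C\Big(x_n-\frac1{2L}\Big[Ax_n+\frac{L}{L+\eta}(Ax_n-Ax_{n-1})\Big]\Big),\tag{1.3}$$

which is closely related to the method of Malitsky and Tam [4]. As a function of $L/\eta$, this order cannot be lowered; see [5] and Remark 3.1. There are also methods that adapt to local Lipschitz constants [6, 7], and linear rates for strongly monotone operators under generalized Lipschitz conditions [8].

However, $L/\eta$ compares the largest slope of $A$ in one place with its smallest slope in another. A finer quantity is the *local condition number* $\kappa$: form the ratio on a small neighbourhood of each point, and only then take the worst case. The next example shows that (1.2) and (1.3) do not benefit when $\kappa$ is small.

**Example 1.1.** Let $C=H=\mathbb R$ and $q=\eta/L\le\frac12$. Choose a $C^1$ function $A$ with $\inf A'=\eta$, $\sup A'=L$ and $Ax=\eta x$ on $[-1,1]$. Since $A'$ is continuous, one can take $\kappa=2$. The sequence $x_n=r^n/2$, with $0<r<1$, obeys (1.2) when

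$$(r-1)\big(r-\gamma\delta(1-\lambda\eta)\big)+\gamma\lambda\eta r=0.$$

Here $\gamma\lambda\eta<q^2$ and $\gamma\delta<\frac18$, so the left side changes sign on $(1-2q^2,1)$. Similarly, the characteristic polynomial of (1.3) has a root in $(1-q,1)$. Both methods therefore become arbitrarily slow while $\kappa$ stays fixed.

The purpose of this paper is to obtain rates that depend on $\kappa$ and hold from the first iteration, for every closed convex $C$. Under the hypotheses of [2], the number of iterations per digit of our method has the following orders (Corollary 3.1):

- $L/\eta$, with no further information;
- $\kappa^2\log(2\kappa)$, if $\kappa$ refers to local strong pseudomonotonicity;
- $\kappa$, if $\kappa$ refers to local strong monotonicity.

In the last two cases $L/\eta$ enters only through one additive logarithm. The method needs the relevant ratio and a bound on the initial error. It suffices that some positive multiple $\varphi(x)Ax$ has this ratio, and $\varphi$ need not be known. We know of no earlier bounds in terms of $\kappa$ for constrained problems, and of no bound of order $\kappa$ even for $C=H$.

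Several ingredients come from earlier work. Normalized steps of geometrically decreasing length go back to Shor and Goffin; see [9]. One of our separating vectors is that of Solodov and Tseng [10]. The shrinking ball resembles the one in [11], and the two kinds of step resemble the serious and null steps of bundle methods.

Monotone mappings with bounded local condition number satisfy the angle condition studied by Kovalev [12]. For $C=H$, that condition and the argument of [9] give the order $\kappa^2$. To reach the order $\kappa$ we prove an estimate for thin triangles (Lemma 3.1). It is related to the roundness of sections of convex potentials [13], but it requires no potential.

## 2. PRELIMINARIES

**Definition 2.1.** Let $U\subset H$ and $\eta,L>0$. A mapping $B$ is called

- (a) *$\eta$-strongly monotone* on $U$ if $\langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in U$, and *monotone* if this holds with $0$ in place of $\eta$;
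- (b) *$\eta$-strongly pseudomonotone* on $U$ if, for $x,y\in U$, $\langle By,x-y\rangle\ge0$ implies $\langle Bx,x-y\rangle\ge\eta\|x-y\|^2$;
- (c) *$L$-Lipschitz continuous* on $U$ if $\|Bx-By\|\le L\|x-y\|$ for all $x,y\in U$.

**Definition 2.2.** Let $\kappa\ge1$. A mapping $B:H\to H$ is *locally $\kappa$-pseudomonotone* if every point lies in an open ball $U$ on which $B$ is $L_U$-Lipschitz continuous and $(L_U/\kappa)$-strongly pseudomonotone, for some $L_U>0$. *Locally $\kappa$-monotone* mappings are defined in the same way, with strong monotonicity. We write $\mathcal M_\kappa$ for the set of pointwise limits of sequences of locally $\kappa$-monotone mappings.

**Remark 2.1.** No bound is imposed on the numbers $L_U$ or on the radii of the balls. Members of $\mathcal M_\kappa$ are monotone on $H$. If $B$ is $C^1$ and

$$\|B'(x)\|\,\|h\|^2\le\kappa\langle B'(x)h,h\rangle,\quad\forall x,h\in H,\tag{2.1}$$

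then $B+I/n$ is locally $2\kappa$-monotone by continuity of $B'$. Hence $B\in\mathcal M_{2\kappa}$.

If $A$ is $\eta$-strongly pseudomonotone on $C$ and $x^*$ solves (1.1), then

$$\langle Ax,x-x^*\rangle\ge\eta\|x-x^*\|^2,\quad\forall x\in C.\tag{2.2}$$

Thus the solution is unique and $A$ has no zero in $C\setminus\{x^*\}$. A solution exists when $A$ is also Lipschitz continuous [14].

We write $P_C$ for the metric projection onto $C$. The normal cone at $x\in C$ is

$$N_C(x)=\{v\in H:\langle v,y-x\rangle\le0\ \ \forall y\in C\},$$

and $p-P_Cp\in N_C(P_Cp)$ for every $p\in H$. For nonzero $u,v\in H$,

$$\max\{\|u\|,\|v\|\}\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le2\|u-v\|.\tag{2.3}$$

Indeed, $u-\|u\|v/\|v\|=(u-v)+(\|v\|-\|u\|)v/\|v\|$, and the roles of $u$ and $v$ can be exchanged.

Assume (2.2) and put

$$d(x)=\frac{Ax}{\|Ax\|},\qquad m(x)=\langle d(x),x-x^*\rangle,$$

with $d(x)=0$ when $Ax=0$. Then $m\ge0$ on $C$. The following condition will replace Lipschitz continuity.

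**Definition 2.3.** Let $0<\sigma<1\le\mu$. We call $A$ *$(\sigma,\mu)$-regular* if, for all $x,y\in C$ with $\|x-y\|\le\sigma\|x-x^*\|$, there is $\omega\in[0,1]$ such that

$$\sigma\|x-x^*\|\,\|d(x)-d(y)\|\le m(x)+\omega\,m(y)\tag{2.4}$$

and

$$\omega\langle d(y),x-y\rangle\le\mu\max\{0,\langle d(x),x-y\rangle\}.\tag{2.5}$$

We also use the Korn–Poincaré inequality in $L^1$.

**Lemma 2.1** ([15, Chapter II]). *There is an absolute constant $c$ with the following property. Let $U$ be a ball of radius $\frac14$ in $\mathbb R^n$, $n\le3$, and let $F:\mathbb R^n\to\mathbb R^n$ be smooth. Then there are a vector $f_0$ and a skew-symmetric matrix $\Omega$ such that*

$$\int_U\|F(\xi)-f_0-\Omega\xi\|\,d\xi\le c\int_U\|F'(\xi)+F'(\xi)^{\mathsf T}\|\,d\xi .$$

## 3. MAIN RESULTS

The method keeps a point $x\in C$, a residual $w\in d(x)+N_C(x)$, and a ball with centre $z$ and radius $R$.

**Algorithm 3.1.** Given $\sigma$, $\mu$, $x_0\in C$ and $R_0>0$, start from $(x,w,z,R)=(x_0,d(x_0),x_0,R_0)$. If $w=0$, an iteration changes nothing. Otherwise put

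$$a=\frac{\sigma R}{500},\qquad k=\max\Big\{1,\frac{\|z-x\|}a\Big\},\qquad \Lambda=\begin{cases}\|w\|/4,&k=1,\\16\mu k\|w\|,&k>1,\end{cases}\qquad t=\frac a{4k\Lambda},$$

and compute

$$\begin{cases}p=x+(z-x)/k,\\ y=P_C(p-t\,d(x)),\\ s=(p-y)/t,\quad h=d(y)-d(x),\quad v=s+h.\end{cases}\tag{3.1}$$

*Point step.* If $\|s\|\le\Lambda$ and $\|h\|\le\Lambda/2$, replace $(x,w)$ by $(y,v)$.

*Ball step.* Otherwise put $b=a/12$ and replace $(z,R)$ by $(z-bu,\sqrt{R^2-b^2})$, where

- (B1) $u=s/\|s\|$ if $k>1$ and $\|s\|>\Lambda$;
- (B2) $u=v/\|v\|$ if $k=1$ and $\|h\|\le\Lambda/2$;
- (B3) in the remaining cases,
$$u=\frac w{k\|w\|}+\frac vN+\frac{\sigma(z-x)}{100R},\qquad N=\max\Big\{\|h\|,\|v\|,\frac{\langle v,y-z\rangle}a\Big\}.$$

Let $x_n,w_n,R_n$ be the values of $x,w,R$ after $n$ iterations. Each iteration needs one projection and one new value of $A$.

**Theorem 3.1.** *Let $A$ be $\eta$-strongly pseudomonotone on $C$, let $x^*$ solve $VI(A,C)$, and let $A$ be $(\sigma,\mu)$-regular. Suppose that $R_0\ge\|x_0-x^*\|$ and that*

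$$M=\sup\{\|Ax\|:x\in C,\ \|x-x^*\|\le2R_0\}$$

*is finite. Then Algorithm 3.1 satisfies, for every $n\ge0$,*

$$\|x_n-x^*\|\le\max\Big\{2R_0\exp\Big(-\frac{10^{-10}\sigma^2n}{1+\log\mu}\Big),\ \frac M\eta e^{-n/4}\Big\}.\tag{3.2}$$

*Proof.* A subscript $+$ marks a value after the current iteration.

**Step 1: basic relations.** By (3.1), $s\in d(x)+N_C(y)$ and $v\in d(y)+N_C(y)$. Hence the relation $w\in d(x)+N_C(x)$ is preserved, and

$$\langle w,x-x^*\rangle\ge m(x),\qquad\langle v,y-x^*\rangle\ge m(y),\tag{3.3}$$

$$\langle s,y-x\rangle\ge\langle d(x),y-x\rangle\ge\langle w,y-x\rangle.\tag{3.4}$$

By (3.4), the vectors $y-x$ and $t(s-w)$ have a nonnegative inner product. Their sum is $p-x-tw$, where $\|p-x\|\le a$ and $t\|w\|\le a$. Therefore

$$\|y-x\|\le2a,\qquad t\|s-w\|\le2a.\tag{3.5}$$

In particular, all three terms of (3.4) are at least $-2a\|w\|$. Since $z-x=k(p-x)$, we also have

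$$z-y=(k-1)(y-x)+kts.\tag{3.6}$$

**Step 2: the ball contains $x^*$ and $x$.** We prove by induction that

$$\|z-\xi\|\le R\quad\text{for }\xi\in\{x^*,x\},\tag{3.7}$$

and that each ball step satisfies

$$\|z_+-x\|^2\le\|z-x\|^2+105b^2.\tag{3.8}$$

Initially (3.7) holds. In a point step,

$$\|z-y\|\le\|z-p\|+t\Lambda\le(k-\tfrac34)a.\tag{3.9}$$

As $ka\le R$, this preserves (3.7). We turn to the ball steps.

*Case (B1).* Since $s-d(x)\in N_C(y)$,

$$\langle s,y-x^*\rangle\ge\langle d(x),y-x^*\rangle\ge\langle d(x),y-x\rangle.$$

Thus $\langle s,y-\xi\rangle\ge-2a\|w\|$ for both values of $\xi$. By (3.6),

$$\langle s,z-\xi\rangle\ge kt\|s\|^2-2ak\|w\|\ge\frac{a\|s\|^2}{4\Lambda}-\frac{a\Lambda}8\ge\frac a8\|s\|.$$

Hence $\langle u,z-\xi\rangle\ge b$ and $\|z_+-\xi\|^2\le\|z-\xi\|^2-b^2$. This gives (3.7) and (3.8).

*Case (B2).* Here $\|s\|>\Lambda\ge2\|h\|$, so $0<\|v\|\le\frac32\|s\|$. Also $z-y=ts$. By (3.3),

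$$\langle u,z-x^*\rangle\ge\frac{t\langle s+h,s\rangle}{\|v\|}\ge\frac{t\|s\|}3\ge b.$$

Thus $\|z_+-x^*\|^2\le R^2-b^2$. Since $\|z-x\|\le a$, we have $\|z_+-x\|\le a+b\le R_+$, and $\|z-x\|^2$ grows by at most $2ab+b^2=25b^2$.

*Case (B3).* Here $\|h\|>\Lambda/2$. If $k>1$, then $\|s\|\le\Lambda$. If $k=1$, then (3.5) gives $\|s\|\le3\|w\|=12\Lambda$. In either case,

$$\|v\|\le25\|h\|,\qquad kt\|s\|\le3a,\qquad k\|w\|\le8\|h\|,\qquad(k-1)\mu\|w\|\le\tfrac18\|h\|.$$

We claim that

$$\frac{m(x)}{k\|w\|}+\frac{m(y)}N\ge\frac\sigma{100}\|x-x^*\|-a.\tag{3.10}$$

If $\sigma\|x-x^*\|<2a$, the right side is negative. Otherwise Definition 2.3 applies to $x,y$ and supplies $\omega$. We have $\langle v,x-y\rangle\le\langle d(y),x-y\rangle$ and $\langle d(x),x-y\rangle\le2a\|w\|$. So (3.6) and (2.5) give

$$\begin{aligned}\omega\langle v,y-z\rangle&\le(k-1)\,\omega\langle d(y),x-y\rangle+kt\|s\|\,\|v\|\\&\le2a(k-1)\mu\|w\|+75a\|h\|\le76a\|h\|.\end{aligned}$$

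Thus $\omega N\le76\|h\|$. The left side of (3.10) is therefore at least $(m(x)+\omega m(y))/(76\|h\|)$, and (2.4) proves the claim.

Write $u_0=w/(k\|w\|)+v/N$. The definitions of $k$ and $N$ give

$$\frac{\langle w,z-x\rangle}{k\|w\|}\ge-a,\qquad\frac{\langle v,z-y\rangle}N\ge-a.$$

Use (3.3) and (3.10) for $\xi=x^*$, and (3.5) for $\xi=x$. In both cases

$$\langle u_0,z-\xi\rangle\ge\frac\sigma{100}\|x-\xi\|-4a.$$

By the induction hypothesis, $\langle z-x,z-\xi\rangle\ge\|z-\xi\|^2-R\|x-\xi\|$ and $\|u\|\le3$. Hence

$$\langle u,z-\xi\rangle\ge\frac{5a}{R^2}\|z-\xi\|^2-4a.$$

With $a=12b$, this yields

$$\|z_+-\xi\|^2\le\Big(1-\frac{120b^2}{R^2}\Big)\|z-\xi\|^2+105b^2\le R^2-15b^2.$$

Both (3.7) and (3.8) follow.

**Step 3: a potential.** Put $\ell=1+\log\mu$ and $j=\|z-x\|/a$. While $w\ne0$, define

$$\Phi=\log\|w\|+5\ell\max\{j^2,\tfrac1{16}\}.$$

In a point step with $k=1$, we have $\|w_+\|\le\frac38\|w\|$, and $j_+\le\frac14$ by (3.9).

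In a point step with $k>1$, we have $j=k$, $j_+\le k-\frac34$ and $\|w_+\|\le24\mu k\|w\|$. Here

$$\log(24\mu k)\le3.2\,\ell k,\qquad k^2-(k-\tfrac34)^2\ge\tfrac{15}{16}k.$$

Thus every point step lowers $\Phi$ by at least $\frac12$.

In a ball step, $w$ is unchanged and $a_+^2=a^2(1-b^2/R^2)$. By (3.8),

$$j_+^2(1-b^2/R^2)\le j^2+\tfrac{105}{144}.$$

By (3.7), $j_+\le R_+/a_+=R/a$, so $j_+^2b^2/R^2\le\frac1{144}$. Hence $j_+^2\le j^2+1$, and $\Phi$ rises by at most $5\ell$.

**Step 4: conclusion.** By (3.7), $\|x_n-x^*\|\le2R_n\le2R_0$. Then (2.2) and (3.3) give

$$\eta\|x_n-x^*\|\le M\|w_n\|.\tag{3.11}$$

We may assume $w_n\ne0$. Let $n_1$ be the number of ball steps among the first $n$ iterations. Initially $\|w\|=1$ and $j=0$, so Step 3 gives

$$\log\|w_n\|\le5\ell n_1-\tfrac12(n-n_1).$$

If $n_1\le n/(22\ell)$, then $\|w_n\|\le e^{-n/4}$, and (3.11) proves (3.2). Otherwise

$$R_n=R_0\Big(1-\frac{\sigma^2}{6000^2}\Big)^{n_1/2}\le R_0\exp\Big(-\frac{10^{-10}\sigma^2n}\ell\Big),$$

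and (3.2) follows again. □

The next lemma is the reason that local $\kappa$-monotonicity allows $\sigma$ of order $\kappa^{-1/2}$.

**Lemma 3.1.** *There is an absolute constant $K\ge12$ with the following property. If $B\in\mathcal M_\kappa$ and $o,x,y\in H$ satisfy $K\sqrt\kappa\,\|x-y\|\le\|x-o\|$, then*

$$\|x-o\|\,\|Bx-By\|\le K\sqrt\kappa\,\big(\langle Bx-Bo,x-o\rangle+\langle By-Bo,y-o\rangle\big).\tag{3.12}$$

*Proof.* Inequality (3.12) passes to pointwise limits, so let $B$ be locally $\kappa$-monotone. The case $x=o$ is trivial. After a translation and a dilation, $o=0$ and $\|x\|=1$.

Let $V=\operatorname{span}\{x,y,Bx-By\}$. Replacing $B$ by $P_VB|_V$ preserves the hypothesis and both sides of (3.12). By Rademacher's theorem, (2.1) holds almost everywhere on $V$. The matrices satisfying (2.1) form a closed convex cone, so mollification preserves (2.1). We may therefore assume that $B$ is smooth on $V$ and satisfies (2.1) everywhere.

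Put

$$E=\langle Bx-B0,x\rangle+\langle By-B0,y\rangle.$$

Both terms are nonnegative. Below, $\lesssim$ hides absolute constants that do not depend on $K\ge12$.

Let $T$ be the linear map that fixes $x$ and multiplies vectors orthogonal to $x$ by $(2\kappa)^{-1/2}$. Define

$$F(\xi)=TB(T\xi),\qquad f(\xi)=\langle F'(\xi)x,x\rangle.$$

Then $F$ is monotone. For every unit vector $e\perp x$, (2.1) gives

$$\|B'(T\xi)\|\le\kappa f(\xi),\qquad0\le\langle F'(\xi)e,e\rangle\le\tfrac12f(\xi).\tag{3.13}$$

**Step 1: an integral bound.** Let $U\subset V$ be the closed ball with centre $x/2$ and radius $\frac14$. We show that

$$\int_Uf\le2E.\tag{3.14}$$

If $\dim V=1$, integrate $f$ along $[0,x]$. Otherwise fix a unit vector $e\perp x$, put $h_\pm=(x\pm e)/2$, and consider the square

$$Q=\{\alpha h_++\beta h_-:0\le\alpha,\beta\le1\}.$$

The mean of $\langle F'h_-,h_+\rangle$ over $Q$ equals

$$\int_0^1\langle F(\alpha h_++h_-)-F(\alpha h_+),h_+\rangle\,d\alpha.$$

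By monotonicity in the direction $h_+$, this is at most $\langle F(x)-F(0),h_+\rangle$. Exchange $h_+$ and $h_-$ and add the two inequalities. The upper bounds sum to $\langle Bx-B0,x\rangle\le E$. By (3.13), the integrands sum to

$$\tfrac12\big(\langle F'x,x\rangle-\langle F'e,e\rangle\big)\ge\tfrac14f.$$

Since $Q$ has area $\frac12$, we get $\int_Qf\le2E$. The square contains the section of $U$ by its plane. This proves (3.14) when $\dim V=2$. When $\dim V=3$, cylindrical coordinates about the axis $\mathbb Rx$ give $\int_Uf\le\frac\pi4\cdot2E$.

**Step 2: removing a rigid motion.** The symmetric part of $F'$ is positive semidefinite and has trace at most $2f$. By Lemma 2.1 and (3.14), there are $f_0$ and a skew-symmetric $\Omega$ such that $G(\xi)=F(\xi)-f_0-\Omega\xi$ satisfies

$$\int_U\|G\|\lesssim E.$$

For all $\xi,\zeta$,

$$\langle G(\xi)-G(\zeta),\xi-\zeta\rangle=\langle F(\xi)-F(\zeta),\xi-\zeta\rangle\ge0.\tag{3.15}$$

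Let $\|\xi-x/2\|\le\frac18$, and choose a unit vector $e$ with $\langle G(\xi),e\rangle=\|G(\xi)\|$. The ball with centre $\xi+e/16$ and radius $\frac1{16}$ lies in $U$. Averaging $\langle G(\xi),\zeta-\xi\rangle\le\langle G(\zeta),\zeta-\xi\rangle$ over $\zeta$ in this ball gives

$$\|G(\xi)\|\lesssim E\quad\text{whenever }\|\xi-x/2\|\le\tfrac18.\tag{3.16}$$

**Step 3: the two endpoints.** Now let $\xi$ be $x$ or $T^{-1}y$. Then $\|\xi-x\|\le\sqrt2/K\le\frac18$. By (3.15) and (3.16),

$$\langle G(\xi),\xi\rangle\le E+\langle G(0),\xi\rangle\le E+\langle G(\xi/2),\xi\rangle\lesssim E.$$

Choose a unit vector $e$ with $\langle G(\xi),e\rangle=\|G(\xi)\|$, and put $\zeta=\xi/2+e/16$. Then (3.16) applies to $\zeta$, and (3.15) gives

$$\tfrac1{16}\|G(\xi)\|\le\tfrac12\langle G(\xi),\xi\rangle+\|G(\zeta)\|\,\|\xi-\zeta\|\lesssim E.$$

**Step 4: the skew part.** Fix a smooth $\psi\ge0$ supported in the interior of $U$, with integral one and with $\psi,\|\nabla\psi\|\lesssim1$. Then

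$$\Omega=\int\psi F'-\int\psi G'.$$

Integration by parts shows that $\|\int\psi G'\|\lesssim E$. We have $T^{-1}F'(\xi)T^{-1}=B'(T\xi)$ and $\|T^{-1}\|^2\le2\kappa$. So (3.13) and (3.14) give $\|T^{-1}\Omega T^{-1}\|\lesssim\kappa E$. Finally,

$$Bx-By=T^{-1}\big(G(x)-G(T^{-1}y)\big)+T^{-1}\Omega T^{-1}(x-y).$$

Step 3 and $\|x-y\|\le\kappa^{-1/2}$ yield $\|Bx-By\|\lesssim\sqrt\kappa\,E$. Take $K\ge12$ at least as large as the implied constant. □

**Theorem 3.2.** *Keep the assumptions of Theorem 3.1 other than regularity. Let $\kappa\ge1$, and let $B:H\to H$ satisfy $Bx=\varphi(x)Ax$ on $C$ for some function $\varphi:C\to(0,\infty)$. In each of the following cases, $A$ is $(\sigma,\mu)$-regular with the stated parameters.*

| | Hypothesis on $B$ | $\sigma$ | $\mu$ | $\Gamma$ |
|---|---|---|---|---|
| (i) | $L_B$-Lipschitz and $(L_B/\kappa)$-strongly pseudomonotone on $C$ | $1/\sqrt{2\kappa}$ | $1$ | $\kappa$ |
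| (ii) | locally $\kappa$-pseudomonotone | $1/(16\kappa)$ | $4\kappa$ | $\kappa^2\log(2\kappa)$ |
| (iii) | $B\in\mathcal M_\kappa$ | $1/(2K\sqrt\kappa)$ | $1$ | $\kappa$ |

*With these parameters and $0<\varepsilon\le1$, Algorithm 3.1 gives $\|x_n-x^*\|\le\varepsilon R_0$ for all*

$$n\ge K_1\Big(\Gamma\log\frac2\varepsilon+\log\Big(1+\frac M{\eta R_0}\Big)\Big),\tag{3.17}$$

*where $K_1$ is an absolute constant.*

*Proof.* In each case $(1+\log\mu)/\sigma^2$ is at most an absolute multiple of $\Gamma$. Thus (3.17) follows from (3.2) once regularity is proved.

The point $x^*$ also solves $VI(B,C)$, and $d=B/\|B\|$ wherever $B\ne0$ on $C$. Let $x,y\in C$ satisfy $\|x-y\|\le\sigma\|x-x^*\|$. We may assume $x\ne y$. Then the segment $[x,y]$ avoids $x^*$, so $B$ has no zero on it.

**(i)** By (2.3), and by (2.2) applied to $B$,

$$\sigma\|x-x^*\|\,\|d(x)-d(y)\|\le\frac{2L_B\sigma^2\|x-x^*\|^2}{\|Bx\|}\le m(x).$$

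So $\omega=0$ works.

**(ii)** Put $q=1/\kappa$. Consider a segment $p(\tau)=p_0+\tau e$ in $C$, with $\|e\|=1$, on which $B$ has no zero. Write

$$g(\tau)=Bp(\tau),\qquad\nu=g/\|g\|,\qquad\theta=\langle\nu,e\rangle.$$

These functions are locally Lipschitz with values in a Hilbert space. They are therefore differentiable almost everywhere and are the integrals of their derivatives.

Fix $\tau$ at which $g'$ exists, and a ball $U\ni p=p(\tau)$ from Definition 2.2. The vector $e_\perp=e-\theta\nu$ is orthogonal to $g$. For small $r>0$,

$$\langle B(p+re_\perp)-g,e_\perp\rangle\ge qL_Ur(1-\theta^2),\qquad\|B(p+re)-B(p+re_\perp)\|\le L_Ur|\theta|.$$

Hence

$$\theta'=\frac{\langle g',e_\perp\rangle}{\|g\|}\ge\frac{L_U}{\|g\|}\big(q(1-\theta^2)-|\theta|\big).$$

Since $\|\nu'\|\le L_U/\|g\|$, it follows that

$$\theta'\ge\tfrac q2\|\nu'\|\quad\text{almost everywhere on }\{|\theta|\le q/4\}.\tag{3.18}$$

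In particular, the truncation $\bar\theta$ of $\theta$ to $[-q/4,q/4]$ is nondecreasing.

We claim that

$$m(\xi)\ge\tfrac q8\|\xi-x^*\|\,\|d(\xi)-d(x^*)\|,\quad\forall\xi\in C.\tag{3.19}$$

For $\xi\ne x^*$, use the segment from $x^*$ to $\xi$. If $\theta\ge q/4$ at $\xi$, then (3.19) holds because $\|d(\xi)-d(x^*)\|\le2$. This covers the case $Bx^*=0$, since Definition 2.2 then gives $\theta\ge q$ near $x^*$. In the remaining case $Bx^*\ne0$, and $\theta\ge0$ at $x^*$ by (1.1). Thus $0\le\theta<q/4$ on the whole segment, and integrating (3.18) gives (3.19).

As $\|y-x^*\|\ge\frac12\|x-x^*\|$, adding (3.19) for $x$ and $y$ proves (2.4) with $\omega=1$.

Next use the segment from $x$ to $y$, and denote values at its ends by subscripts. Since $|\theta|\le1$ and $\bar\theta$ is nondecreasing,

$$-\theta_y\le4\kappa\max\{0,-\bar\theta_y\}\le4\kappa\max\{0,-\bar\theta_x\}\le4\kappa\max\{0,-\theta_x\}.$$

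Multiplying by $\|x-y\|$ gives (2.5).

**(iii)** Apply Lemma 3.1 with $o=x^*$. Because $x^*$ solves $VI(B,C)$,

$$2\sigma\|x-x^*\|\,\|Bx-By\|\le\|Bx\|\,m(x)+\|By\|\,m(y).$$

Put $\beta=\max\{\|Bx\|,\|By\|\}$ and $\omega=\|By\|/\beta$. Dividing by $\beta$ and using (2.3) gives (2.4). Monotonicity gives $\langle By,x-y\rangle\le\langle Bx,x-y\rangle$, and dividing this by $\beta$ gives (2.5). □

We now return to the hypotheses of [2, Theorem 3.1].

**Corollary 3.1.** *Let $A$ be $\eta$-strongly pseudomonotone and $L$-Lipschitz continuous on $H$. Take $x_0\in C$ with $Ax_0\ne0$, and put $R_0=\|Ax_0\|/\eta$. With the parameters from Theorem 3.2 and $0<\varepsilon\le1$, Algorithm 3.1 reaches $\|x_n-x^*\|\le\varepsilon R_0$ within*

$$O\Big(\Gamma\log\frac2\varepsilon+\log\Big(1+\frac L\eta\Big)\Big)$$

*iterations. One can always take $\Gamma=\max\{1,L/\eta\}$. One can take $\Gamma=\kappa^2\log(2\kappa)$ if a positive multiple $\varphi A$ is locally $\kappa$-pseudomonotone, and $\Gamma=\kappa$ if such a multiple is locally $\kappa$-monotone.*

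*Proof.* A solution exists, and (2.2) gives $\|x_0-x^*\|\le R_0$. Lipschitz continuity gives $M\le(\eta+3L)R_0$. Apply Theorem 3.2. □

**Example 3.1.** Case (iii) does not require Lipschitz continuity near any point. Let $H\ne\{0\}$ be separable, let $\{a_i\}$ be dense in $H$, and choose $c_i>0$ with $\sum_ic_i(1+\|a_i\|)<\infty$. Let $S\ne0$ be a bounded linear operator satisfying (2.1), and let $1+1/\kappa\le r<2$. Define

$$Ax=Sx+\sum_ic_i\|x-a_i\|^{r-2}(x-a_i),$$

where the $i$-th term is zero at $a_i$. This mapping is continuous, strongly monotone and bounded on bounded sets, so $VI(A,C)$ has a solution. It is Lipschitz continuous on no open set, because

$$\langle Ax-Aa_i,x-a_i\rangle\ge c_i\|x-a_i\|^r.$$

Keep the first $n$ terms of the sum and replace $\|x-a_i\|^2$ by $\|x-a_i\|^2+1/n$. Each summand then satisfies (2.1), and hence so does the sum. Letting $n\to\infty$ shows that $A\in\mathcal M_{2\kappa}$. Thus (3.17) holds with $\Gamma=2\kappa$, for every $C$.

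**Remark 3.1.** The order $\kappa$ in (i) and (iii) is optimal, by the classical argument of Nemirovsky and Yudin [16]. Let $C=H$ be infinite-dimensional, $\kappa\ge2$ and $r=(\kappa-1)/(\kappa+1)$. For an orthonormal sequence $\{e_i\}$, the mapping

$$Ax=x-r\sum_{i\ge1}\langle x,e_i\rangle e_{i+1}-e_1$$

is $(1-r)$-strongly monotone and $(1+r)$-Lipschitz continuous. Its zero is $x^*=\sum_ir^{i-1}e_i$.

Take any deterministic method started at $x_0=0$, and let $x_n$ be its output after $n$ evaluations. Choose $e_i$ orthogonal to the first $i$ query points and to $x_0,\dots,x_{i-1}$. This can be done inductively, since the $i$-th answer then involves only $e_1,\dots,e_i$. We obtain $\|x_n-x^*\|\ge r^n\|x^*\|$. Reducing the error by a factor $\varepsilon$ therefore takes at least $\frac{\kappa-1}2\log\frac1\varepsilon$ evaluations.

**Remark 3.2.** Algorithm 3.1 uses as many evaluations and projections per iteration as (1.2) and (1.3). Its absolute constants have not been optimized and are far larger than those of (1.3). Its guarantee is the better one when $\Gamma$ is much smaller than $L/\eta$, and it remains available in cases where no finite $L$ exists. We do not know whether the order $\kappa^2\log(2\kappa)$ in case (ii) can be lowered to $\kappa$.
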